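\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\def\eps{\epsilon}
\def\cO{{\cal O}}
\def\cS{{\cal S}}
\def\cU{{\cal U}}
\def\cE{{\cal E}}
\def\cP{{\cal P}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Lower Bounds for Block Coordinate Descent\\ in Sparse Covariance Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we study the block coordinate descent method, also known as the graphical lasso algorithm, for $l_1$-penalized covariance selection with $n$ variables. Lu compared his smooth optimization approach with this method and noted that its global iteration complexity was unknown. We determine that complexity up to absolute constants, for exact column updates from the standard starting point, in the worst case over all positive semidefinite sample covariance matrices. For $n\ge4$ and $\eps$ below an absolute constant, we first construct an instance on which \emph{every} order of updates needs $\Omega(n^3/\eps)$ column updates to reach duality gap $\eps$. We then construct an instance on which the usual cyclic order needs $\Omega(n^4/\eps)$ updates. The greedy and uniformly random orders match the first bound, and the cyclic order matches the second. Both instances depend on $n$ and $\eps$ and have $\|\Sigma\|$ large relative to the penalty. We finally show that Lu's iteration bound for his own method is attained as $\eps\to0$, including its constant.
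\end{abstract}

\section{Introduction}\label{intro}

In \cite{Lu09}, Lu applied Nesterov's smooth optimization technique \cite{Nest05} to the dual of the sparse covariance selection problem
\begin{equation}\label{primal}
\max_{X\succ0}\ \{g(X):=\log\det X-\langle\Sigma,X\rangle-\rho\|X\|_1\},
\end{equation}
where $\Sigma\succeq0$ is an $n\times n$ sample covariance matrix, $\rho>0$, and $\|X\|_1=\sum_{ij}|X_{ij}|$. Given an upper bound $\beta$ on the largest eigenvalue of the solution $X^*$, his method reaches duality gap $\eps$ within $\sqrt2\rho\beta n/\sqrt\eps$ iterations. The choice $\beta=n/\rho$ is always valid, so $\cO(n^2/\sqrt\eps)$ iterations suffice for all data.

The main competitor in \cite{Lu09} is the block coordinate descent (BCD) method of d'Aspremont, Banerjee and El Ghaoui \cite{BaElDa08,DaBaEl08}, which optimizes the dual over one row and column at a time. Friedman et al.\ \cite{FrHaTi08} solve its subproblems by the lasso, which gives the graphical lasso algorithm (see also \cite{MaHa12}, and \cite{HoLa} for a version with known graph). By a result of Luo and Tseng \cite{LuTs92}, BCD converges linearly on each fixed instance. The authors of \cite{DaBaEl08} reported that a few cycles through the columns suffice in practice, whatever the value of $n$, and suggested that other rules for selecting columns might be faster. Lu pointed out that no global complexity bound was available for BCD. The size of the theoretical advantage of his approach was therefore left open.

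General bounds for randomized and cyclic block methods were later given by Nesterov \cite{Nest12} and by Beck and Tetruashvili \cite{BeTe13}. They involve Lipschitz constants of the gradient, and the gradient of $\log\det$ has no global one. The closest published lower bound that we know is due to Sun and Ye \cite{SuYe21}, who showed that cyclic coordinate descent on a convex quadratic can be slower than its randomized version by a factor of order $n^2$. Their example does not carry over to \eqref{primal}. Here the blocks overlap, the Hessian is a Kronecker square, the starting point is prescribed, and the only freedom is the choice of $\Sigma\succeq0$.

Our main results are two lower bounds for BCD with exact updates and the standard starting point. For $n\ge4$ and $\eps$ below an absolute constant, they give the following worst-case complexities over all $\Sigma\succeq0$ for reaching duality gap $\eps$.
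\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Order of the columns & Column updates & Theorems\\
\hline
cyclic & $\Theta(n^4/\eps)$ & \ref{upper}, \ref{cyclic}\\
greedy, or uniformly random (in expectation) & $\Theta(n^3/\eps)$ & \ref{upper}, \ref{any}\\
best order for the given instance & $\Theta(n^3/\eps)$ & \ref{upper}, \ref{any}\\
\hline
\end{tabular}
\end{center}
Thus the standard method may need on the order of $n^3$ cycles at a fixed accuracy. A better selection rule gains a factor of order $n$ in the worst case, and no rule gains more. Even if $n$ column updates are counted as one iteration, no rule attains Lu's $\cO(n^2/\sqrt\eps)$.

The hard instances depend on $n$ and $\eps$, and they satisfy $\rho\|X^*\|\le4$. For arbitrary orders the instance is explicit and has $\|\Sigma\|/\rho=\cO(n^2/\eps)$. For the cyclic order the ratio $\|\Sigma\|/\rho$ is taken sufficiently large, and we do not estimate it.

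The rest of the paper has five sections. In Section \ref{bcd}, we describe BCD and derive the upper bounds that our examples will match. Sections \ref{sec-any} and \ref{sec-cyc} contain the lower bounds for arbitrary and cyclic orders, respectively. In Section \ref{sec-smooth}, we show that Lu's bound is asymptotically attained and compare the two methods. Section \ref{concl} lists what remains open.

\subsection{Notation}

We write $\cS^n$ and $\cS^n_+$ for the symmetric and the positive semidefinite $n\times n$ matrices. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always taken entrywise. The all-ones vector is $e$, the $j$th unit vector is $e_j$, and $(x,y)$ is the vector obtained by stacking $x$ and $y$. For a complex vector $a$, its conjugate transpose is $a^{\sf H}$. We set
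\[
\cU=\{U\in\cS^n:\|U\|_\infty\le1\},\qquad \cU_1=\{U\in\cU: U_{ii}=1\ \mbox{for all } i\}.
\]
The constants hidden in $\cO$, $\Omega$ and $\Theta$ are absolute. Symbols introduced for a construction are local to their section.

\section{Block coordinate descent method}\label{bcd}

In this section, we recall the method and bound its complexity from above. Throughout, $n\ge2$. The dual of \eqref{primal} is
\[
\min_{U\in\cU}\ \{f(U):=-\log\det(\Sigma+\rho U)-n\},
\]
where $f(U)=\infty$ unless $\Sigma+\rho U\succ0$. It has a unique solution $U^*$, which lies in $\cU_1$, and $f^*:=f(U^*)=g(X^*)$. Write $X(U)=(\Sigma+\rho U)^{-1}$, so that $X^*=X(U^*)$. With $X=X(U)$, the duality gap at $U$ is
\begin{equation}\label{gap}
G(U):=f(U)-g(X)=\langle\Sigma,X\rangle+\rho\|X\|_1-n=\rho\sum_{ij}\bigl(|X_{ij}|-U_{ij}X_{ij}\bigr).
\end{equation}
Weak duality and $\Sigma\succeq0$ give
\begin{equation}\label{gapbounds}
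f(U)-f^*\le G(U),\qquad \rho\|X(U)\|_1\le n+G(U).
\end{equation}

\medskip\noindent
{\bf Block Coordinate Descent (BCD) \cite{BaElDa08,DaBaEl08}:}\\[3pt]
Let $\eps>0$. Start from $U_0=I$ and $k=0$.
\begin{itemize}
\item[1)] Select an index $j\in\{1,\dots,n\}$.
\item[2)] Let $U_{k+1}$ minimize $f$ over the matrices in $\cU_1$ that agree with $U_k$ outside row and column $j$.
\item[3)] Increase $k$ by one. Stop if $G(U_k)\le\eps$, and otherwise return to step 1).
\end{itemize}
{\bf end}
\medskip

We call step 2) an \emph{update} of column $j$. Its result $U'$ is unique. Among the candidates at which $f$ is finite, it is characterized by
\begin{equation}\label{opt}
U'_{ij}X(U')_{ij}=|X(U')_{ij}|,\qquad i=1,\dots,n.
\end{equation}
A \emph{cycle} updates each column once. The \emph{cyclic order} repeats $1,\dots,n$, the \emph{random order} draws the indices independently and uniformly, and the \emph{greedy order} selects an index that decreases $f$ most.

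The upper bounds follow the usual pattern of comparing the decrease of $f$ with the remaining error (see \cite{BeTe13,Nest12}). The next lemma takes the place of a Lipschitz constant.

\begin{lemma}\label{step}
Let $U'$ be obtained from $U\in\cU_1$, with $f(U)<\infty$, by updating column $j$. Put $\delta=f(U)-f(U')$, $X=X(U)$ and $X'=X(U')$. Then
\begin{gather*}
\|X'-X\|_1\le2\sqrt\delta\,\|X\|_1,\qquad \|(X'-X)e_j\|_1\le2\sqrt{\delta X_{jj}\|X\|_1},\\
\rho\langle X,U'-U\rangle\le2(\exp(\delta)-1).
\end{gather*}
\end{lemma}

\begin{proof}
The matrix $U'-U$ has the form $e_jd^T+de_j^T$, so it has at most one positive and one negative eigenvalue. Hence $X^{-1/2}X'X^{-1/2}$ has two eigenvalues $\nu_1\ge1\ge\nu_2>0$, and the others equal one. We have $\nu_1\nu_2=\exp(-\delta)$, and by \eqref{opt},
\[
\nu_1+\nu_2-2=\tr(X'X^{-1})-n=\rho\langle X',U-U'\rangle\le0.
\]
Thus $(\nu_1-\nu_2)^2\le4-4\exp(-\delta)\le4\delta$. Moreover,
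\[
X'-X=(\nu_1-1)p_1p_1^T+(\nu_2-1)p_2p_2^T
\]
for some vectors with $p_ip_i^T\preceq X$. Testing the last inequality on $\sign(p_i)$ and on $e_j$ gives $\|p_i\|_1^2\le\|X\|_1$ and $(p_i)_j^2\le X_{jj}$. The first two claims follow. The third holds because $\rho\langle X,U'-U\rangle=\nu_1^{-1}+\nu_2^{-1}-2=\exp(\delta)(\nu_1+\nu_2)-2$.
\end{proof}

\begin{lemma}\label{decrease}
Let $\psi(s)=\frac1{36n}\bigl(\frac s{n+s}\bigr)^2$, and let $U\in\cU_1$ satisfy $f(U)<\infty$.
\begin{itemize}
\item[1)] If updating column $j$ at $U$ decreases $f$ by $\delta_j$, then $\frac1n\sum_j\delta_j\ge\psi(G(U))$.
\item[2)] If a cycle leads from $U$ to $U'$, then $f(U)-f(U')\ge\psi(G(U'))$.
\end{itemize}
\end{lemma}

\begin{proof}
1) Put $X=X(U)$ and $\Delta=\sum_j\delta_j$. We may assume $\Delta\le1$. If updating column $j$ gives $U'$ and $X'$, then \eqref{opt} and Lemma \ref{step} yield
\begin{align*}
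\rho\sum_i(|X_{ij}|-U_{ij}X_{ij})&\le2\rho\|(X'-X)e_j\|_1+\tfrac\rho2\langle X,U'-U\rangle\\
&\le4\rho\sqrt{\delta_jX_{jj}\|X\|_1}+2\delta_j.
\end{align*}
Summing over $j$ and using the Cauchy--Schwarz inequality and \eqref{gapbounds}, we obtain
\[
G(U)\le(4\rho\|X\|_1+2)\sqrt\Delta\le6(n+G(U))\sqrt\Delta.
\]

2) Let $X^0,\dots,X^n$ be the inverses along the cycle. Put $\tau=\sum_k\|X^k-X^{k-1}\|_1$, $\delta=f(U)-f(U')$ and $G=G(U')$. Each term of the sum \eqref{gap} for $U'$ vanishes if $X^n$ is replaced by $X^k$, where $k$ is the last update that involves that entry. Hence $G\le2\rho\tau$. Since $\|X^k\|_1\le\|X^n\|_1+\tau$ for all $k$, Lemma \ref{step} gives $\tau\le2\sqrt{n\delta}\,(\|X^n\|_1+\tau)$. By \eqref{gapbounds},
\[
2\sqrt{n\delta}\ge\frac{\rho\tau}{n+G+\rho\tau}\ge\frac G{3(n+G)}.\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
Let $\Sigma\in\cS^n_+$, $\rho>0$ and $0<\eps\le1$. With the greedy order, BCD stops after at most $216n^3/\eps$ updates. The same bound holds in expectation for the random order. With the cyclic order, it stops within $864n^3/\eps+1$ cycles.
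\end{theorem}

\begin{proof}
Let $h$ be the current value of $f-f^*$. Initially $h\le n\log n$, because $\Sigma+\rho U^*\preceq n(\Sigma+\rho I)$. Therefore
\[
\Phi(h):=\int_0^h\frac{ds}{\psi(\max\{s,\eps\})}\le72n\Bigl(h+\frac{2n^2}\eps\Bigr)\le\frac{216n^3}\eps.
\]
The integrand is nonincreasing, and $G\ge\max\{h,\eps\}$ before termination. By Lemma \ref{decrease}, each greedy update thus decreases $\Phi$ by at least one, and each random update does so in conditional expectation. This proves the first two claims.

Suppose that a cycle ends with error $h'$ and with $G>\eps$, and put $s=\max\{h',\eps\}$. The cycle started with error at least $h'+\psi(s)$. Since $\psi(s)\le s$ and $\psi(2s)\le4\psi(s)$, it decreased $\Phi$ by at least $1/4$. This proves the last claim.
\end{proof}

\begin{remark}\label{pad}
For lower bounds it suffices to treat $\rho=1$, since multiplying $\Sigma$ and $\rho$ by the same positive number changes neither the iterates nor the gaps. We may also append zero rows and columns to $\Sigma$. By \eqref{opt}, the iterates then become $\diag(U_k,I)$, updates of the new columns have no effect, and the solution becomes $\diag(X^*,I/\rho)$.
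\end{remark}

\section{Lower bound for arbitrary orders}\label{sec-any}

In this section, we show that no selection rule improves on the greedy and random orders in the worst case. In our instance, every update keeps the entries of $U$ close to integers on average, whereas a good solution needs on the order of $n^2$ entries near $\pm1/2$.

Let $\rho=1$ and $n=2m$ with $m\ge2$. Let $\eta>0$ be smaller than a suitable absolute constant, and put $\sigma=m^2/\eta$. We refer to $\{p,m+p\}$ as \emph{pair} $p$. Let $T$ be the matrix with columns $d_1,\dots,d_m,b_1,\dots,b_m$, where $d_p=e_p+e_{m+p}$ and $b_p=e_p-e_{m+p}$. Then $T=T^T$ and $T^2=2I$. Define $\Sigma$ by
\[
T\Sigma T=\begin{pmatrix}I&E_0\\E_0^T&\sigma I\end{pmatrix},\qquad
(E_0)_{pq}=\begin{cases}5,&p<q,\\0,&p=q,\\-7,&p>q.\end{cases}
\]
Since $\|E_0\|^2\le49m^2<\sigma$, we have $\Sigma\succ0$. For $U\in\cU_1$, write
\[
T(\Sigma+U)T=\begin{pmatrix}R&E\\E^T&\sigma I+N\end{pmatrix},
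\]
and let $R^\circ$ be the off-diagonal part of $R$. All entries of $R$, $E$ and $N$ are $\cO(1)$, and
\[
R_{pp}=3+2U_{p,m+p}\in[1,5],\qquad E_{pp}=0,\qquad N_{pp}=5-R_{pp}.
\]
For $p<q$, let $x=x^{pq}=(U_{pq},U_{p,m+q},U_{m+p,q},U_{m+p,m+q})$. Then
\begin{equation}\label{entries}
\begin{aligned}
R_{pq}&=x_1+x_2+x_3+x_4,\\
E_{pq}&=(x_1-x_4-1)+(6+x_3-x_2),\\
E_{qp}&=(x_1-x_4-1)-(6+x_3-x_2).
\end{aligned}
\end{equation}
In particular, $|E_{pq}|\ge1$ whenever $p\ne q$.

\begin{lemma}\label{invariant}
For any order, every BCD iterate satisfies $\|R^\circ\|_F^2=\cO(\eta)$. Suppose further that an update of a column $j$ in pair $p$ changes $R$ to $R'$ and decreases $f$ by $\delta$. Then:
\begin{itemize}
\item[1)] $\sum_{q\ne p}(R'_{pq}-R_{pq})^2=\cO(\delta)$;
\item[2)] if this is the first update in pair $p$, then $\delta\ge\log(5/3)-\cO(\eta/m)$;
\item[3)] for each $q\ne p$, at least one of the new entries $U_{qj}$, $U_{m+q,j}$ equals $\pm1$.
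\end{itemize}
\end{lemma}

\begin{proof}
We argue by induction, assuming only that $\|R^\circ\|_F\le1/4$ before the update. This holds at $U_0$, where $R^\circ=0$.

Let $j'$ be the other index of pair $p$. Let $A$ be the matrix whose columns are $d_q$ $(q\ne p)$, $b_q$ $(q\ne p)$ and $2e_{j'}=d_p\pm b_p$. These columns form a basis of $e_j^\perp$, so $\Gamma=A^T(\Sigma+U)A$ does not depend on column $j$ of $U$. By the Schur complement formula, $\det(\Sigma+U)$ is a fixed positive multiple of
\[
v=R_{pp}-z^T\Gamma^{-1}z,\qquad z=A^T(\Sigma+U)d_p=\bigl((R_{pq})_{q\ne p},\,(E_{pq})_{q\ne p},\,R_{pp}\bigr),
\]
and the update maximizes $v$. Let $\Lambda=\diag((R_{qq})_{q\ne p},\sigma,\dots,\sigma)$. The entries of $\Gamma-\Lambda$ are $\cO(1)$, and its leading block is a submatrix of $R^\circ$. Hence
\begin{equation}\label{equiv}
\|\Lambda^{-1/2}\Gamma\Lambda^{-1/2}-I\|\le1/4+\cO(m/\sqrt\sigma)\le1/2.
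\end{equation}

One candidate for the update is $U_{j'j}=1$ and $U_{ij}=-U_{ij'}$ for $i\notin\{j,j'\}$. It has $R_{pp}=5$ and $R_{pq}=0$ for $q\ne p$, so its value is $v=5-\cO(\eta/m)$. Marking the result of the update by primes, we deduce from \eqref{equiv} that
\begin{equation}\label{after}
5-\cO(\eta/m)\le v'\le5,\qquad z'^T\Lambda^{-1}z'=\cO(\eta/m).
\end{equation}
In particular, $\sum_{q\ne p}(R'_{pq})^2=\cO(\eta/m)$. At any time, a nonzero off-diagonal entry of $R$ has the value that it received at the latest update of one of its two pairs. Summing over the $m$ pairs gives $\|R^\circ\|_F^2=\cO(\eta)$ after the update. For small $\eta$, this closes the induction.

The function $v$ is a concave quadratic in the column, and it is maximized over a convex set. Thus
\[
5\delta=5\log(v'/v)\ge v'-v\ge(z'-z)^T\Gamma^{-1}(z'-z),
\]
and statement 1) follows from \eqref{equiv}. Before the first update in pair $p$ we have $v\le R_{pp}=3$, so \eqref{after} gives statement 2).

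Finally, let $\gamma=\Gamma^{-1}z'$. By \eqref{equiv}, \eqref{after} and $\Lambda\succeq I$, we have $\|\gamma\|_1\le\sqrt{2m}\,\|\gamma\|=\cO(\sqrt\eta)$. The equation of $\Gamma\gamma=z'$ that corresponds to $b_q$ reads $\sigma\gamma_{b_q}=E'_{pq}+\cO(\sqrt\eta)$, so $\gamma_{b_q}\ne0$. Hence the vector $d_p-A\gamma$ does not vanish on pair $q$. This vector is annihilated by $A^T(\Sigma+U')$, and is therefore a multiple of $X(U')e_j$. Statement 3) now follows from \eqref{opt}.
\end{proof}

We can now prove the first lower bound.

\begin{theorem}\label{any}
There are absolute constants $c,\eps_0>0$ with the following property. For all $n\ge4$, $\rho>0$ and $0<\eps\le\eps_0$, there is $\Sigma\in\cS^n_+$ with $\|\Sigma\|/\rho=\cO(n^2/\eps)$ and $\rho\|X^*\|\le4$ such that, for every sequence of selected indices, the BCD iterates satisfy
\[
G(U_k)\ge f(U_k)-f^*>\eps\qquad\mbox{for all }k\le cn^3/\eps.
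\]
\end{theorem}

\begin{proof}
By Remark \ref{pad}, it suffices to consider the above instance. We take $\eta=20\eps$.

We first expand $f$ at any $U\in\cU_1$ with $\|R^\circ\|_F^2=\cO(\eta)$. Up to an additive constant,
\[
f(U)=-\log\det R-\log\det(I+Z),\qquad Z=(N-E^TR^{-1}E)/\sigma,
\]
and $\|Z\|_F=\cO(\eta)$. Replacing $\log\det(I+Z)$ by $\tr Z$ costs $\cO(\eta^2)$. Replacing $R$ by its diagonal in $\tr Z$ costs $\cO(\eta^{3/2})$. Thus, for some $f_0$ independent of $U$,
\begin{equation}\label{expand}
f(U)=f_0+\sum_p\Bigl[\log\frac5{R_{pp}}-\frac{5-R_{pp}}\sigma\Bigr]
+\log\frac{\prod_pR_{pp}}{\det R}+\frac1\sigma\sum_{p\ne q}\frac{E_{pq}^2}{R_{pp}}+\cO(\eta^{3/2}).
\end{equation}
The terms in brackets are nonnegative, as $\sigma\ge5$. The next term lies between $0$ and $\cO(\eta)$.

Let $\bar U\in\cU_1$ have $\bar U_{p,m+p}=1$ for all $p$, and $x^{pq}=(\frac12,1,-1,-\frac12)$ for all $p<q$. At $\bar U$ we have $R=5I$ and $E_{pq}^2+E_{qp}^2=32$. Comparing an iterate $U_k$ with $\bar U$, and using \eqref{entries} and \eqref{expand}, we obtain
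\begin{equation}\label{compare}
f(U_k)-f^*\ge\frac1{5\sigma}\sum_{p<q}\phi(x^{pq})-\cO(\eta^{3/2}),
\end{equation}
where $\phi(x)=2(x_1-x_4-1)^2+2(6+x_3-x_2)^2-32$.

The function $\phi$ is nonnegative on $[-1,1]^4$. It is at least $2$ at each integer point of this cube with $e^Tx=0$. Indeed, either $(x_2,x_3)\ne(1,-1)$ and $\phi\ge18$, or $x_4=-x_1$ and $\phi=2(2x_1-1)^2$. Put $D(x)=\sum_i\dist(x_i,\mathbb Z)$. If $D(x)+|e^Tx|<1$, then rounding $x$ gives such an integer point. Since $\phi$ is Lipschitz continuous on the cube, it follows that
\begin{equation}\label{round}
\phi(x)\ge2-\cO\bigl(D(x)+|e^Tx|\bigr),\qquad x\in[-1,1]^4.
\end{equation}

We next bound $\Psi=\sum_{p<q}D(x^{pq})$, which vanishes at $U_0$. An update in pair $p$ changes at most two of the four entries between pairs $p$ and $q$. It changes their sum by $R'_{pq}-R_{pq}$, and by Lemma \ref{invariant} it makes one of them an integer. As $\dist(\cdot,\mathbb Z)$ is subadditive, $\Psi$ increases by at most $\sum_{q\ne p}|R'_{pq}-R_{pq}|$. By Lemma \ref{invariant}, this quantity is both $\cO(\sqrt{m\eta})$ and $\cO(\sqrt{m\delta})$.

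Suppose that the first $k$ updates involve $l$ distinct pairs. The other pairs still have $R_{pp}=3$, so \eqref{expand} gives $f(U_0)-f(U_k)\le l\log(5/3)+\cO(\eta)$. By statement 2) of Lemma \ref{invariant}, the updates that are not the first in their pair therefore decrease $f$ by $\cO(\eta)$ in total. Applying the Cauchy--Schwarz inequality to these updates, we find that at $U_k$,
\[
\Psi=\cO\bigl(m\sqrt{m\eta}+\sqrt{km\eta}\bigr).
\]
Also, $\sum_{p<q}|R_{pq}|=\cO(m\sqrt\eta)$. Substituting these bounds and \eqref{round} into \eqref{compare} yields
\[
f(U_k)-f^*\ge\eta\Bigl[\frac{m-1}{5m}-\cO(\sqrt\eta)-\cO\bigl(\sqrt{k\eta/m^3}\bigr)\Bigr].
\]
The right side exceeds $\eta/20=\eps$ for $k\le cn^3/\eps$, provided that $c$ and $\eps_0$ are small enough.

It remains to bound the norms. Clearly $\|\Sigma\|=\cO(\sigma)$. By Theorem \ref{upper}, $U^*$ is a limit of BCD iterates, so it satisfies $\|R^\circ\|_F\le1/4$. The diagonal scaling used in \eqref{equiv} then gives $T(\Sigma+U^*)T\succeq I/2$, that is, $X^*\preceq4I$.
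\end{proof}

\section{Lower bound for the cyclic order}\label{sec-cyc}

In this section, we show that the cyclic order loses another factor of order $n$. In Subsection \ref{sub-limit}, we pass to a limit in which half of the eigenvalues of $\Sigma$ are infinite. In Subsection \ref{sub-proj}, we construct a sequence of projections that makes very little progress. In Subsection \ref{sub-inst}, we arrange that the first half of each cycle after the first performs these projections, and that the second half restores their starting state up to a scalar factor. The same unproductive cycle is then repeated many times.

\subsection{A limiting problem}\label{sub-limit}

Let $\rho=1$ and $n=2l$. Given an invertible $l\times l$ matrix $B$ and $\Sigma_0\in\cS^l_+$, define
\[
V=\begin{pmatrix}B\\I\end{pmatrix},\qquad
\Sigma_\sigma=\sigma\begin{pmatrix}I\\-B^T\end{pmatrix}\begin{pmatrix}I&-B\end{pmatrix}+\begin{pmatrix}0&0\\0&\Sigma_0\end{pmatrix}\in\cS^n_+\qquad(\sigma>0),
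\]
and put
\[
R(U)=\Sigma_0+V^TUV,\qquad \hat X(U)=VR(U)^{-1}V^T.
\]
For a symmetric matrix $A$, let ${\det}_+A$ equal $\det A$ if $A\succ0$, and zero otherwise. This is a continuous function of $A$.

\begin{definition}
A finite sequence $U_0=I,U_1,U_2,\dots$ in $\cU_1$ is called \emph{admissible} if the following hold for each $k\ge1$, where $j\in\{1,\dots,n\}$ is congruent to $k$ modulo $n$:
\begin{itemize}
\item[1)] $U_k$ agrees with $U_{k-1}$ outside row and column $j$, and $R(U_k)\succ0$;
\item[2)] $(U_k)_{ij}=\sign\hat X(U_k)_{ij}$ whenever $\hat X(U_k)_{ij}\ne0$;
\item[3)] the rows of $V$ with indices in $\{i:\hat X(U_k)_{ij}=0\}$ are linearly independent.
\end{itemize}
\end{definition}

\begin{lemma}\label{limit}
Let $\{U_k\}$ be admissible. Let $f_\sigma$, $X^*_\sigma$ and $U^\sigma_k$ be the dual objective, the solution and the cyclic BCD iterates for $\Sigma_\sigma$. Then, for each $k\ge1$ in the sequence,
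\[
U_k^\sigma\to U_k,\qquad f_\sigma(U_k^\sigma)+n+l\log\sigma\to-\log\det R(U_k)\qquad\mbox{as }\sigma\to\infty.
\]
Moreover, $\limsup_{\sigma\to\infty}\|X^*_\sigma\|=\|\hat X(\bar U)\|$ for some maximizer $\bar U$ of ${\det}_+R$ over $\cU_1$.
\end{lemma}

\begin{proof}
The gradient of $\log\det R(U)$ is $\hat X(U)$. By conditions 1) and 2), $U_k$ therefore maximizes ${\det}_+R$ over column $j$. Let $U_k+e_jd^T+de_j^T$, with $d_j=0$, be another maximizer. By strict concavity of $\log\det$, it has the same matrix $R$. As $V^Te_j\ne0$, this forces $V^Td=0$, and hence $\sum_id_i\hat X(U_k)_{ij}=0$. All terms of this sum are nonpositive by condition 2). So $d$ is supported where $\hat X(U_k)_{ij}=0$, and condition 3) gives $d=0$. Thus the maximizer is unique.

Let $T=\bigl(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\bigr)$. Then
\[
T^T(\Sigma_\sigma+U)T=\begin{pmatrix}\sigma I+F_1(U)&F_2(U)\\F_2(U)^T&R(U)\end{pmatrix},
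\]
where $F_1$ and $F_2$ are linear in $U$ and independent of $\sigma$. Taking the Schur complement of the leading block shows that
\[
\sigma^{-l}\,{\det}_+(\Sigma_\sigma+U)\to{\det}_+R(U)\quad\mbox{uniformly on }\cU_1.
\]
If $U^\sigma_{k-1}\to U_{k-1}$, then every accumulation point of $U_k^\sigma$ maximizes ${\det}_+R$ over column $j$, and hence equals $U_k$. The first two claims follow by induction.

Likewise, along any sequence $\sigma\to\infty$ on which the dual solutions converge, their limit $\bar U$ maximizes ${\det}_+R$ over $\cU_1$. In particular $R(\bar U)\succ0$, and block inversion gives $X_\sigma^*\to\hat X(\bar U)$ along that sequence. Compactness of $\cU_1$ gives the last claim.
\end{proof}

\subsection{A slowly contracting product of projections}\label{sub-proj}

Successive projections onto $m$ slowly turning subspaces may shorten a vector by only $\cO(1/m)$. This classical effect is familiar from quantum measurement (see, e.g., \cite{AhVa80}). We need a closed path of almost parallel hyperplanes, together with control of an eigenvector. As in Sun and Ye \cite{SuYe21}, we use a circulant Gram matrix, which admits eigenvectors of the Gauss--Seidel iteration that are geometric progressions.

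\begin{lemma}\label{proj}
For every sufficiently large $m$, there exist an invertible $P\in\cS^m$ with columns $p_1,\dots,p_m$, a real unit vector $u$, vectors $a_0,\dots,a_m\in\mathbb C^m$ and $\lambda\in\mathbb C$ such that, with $w_j=Pa_j$:
\begin{itemize}
\item[1)] $a_j-a_{j-1}\in\mathbb Ce_j$, $p_j^Tw_j=0$ and $\|w_j\|\le\|w_0\|=1$ for $1\le j\le m$, and $a_m=\lambda a_0$;
\item[2)] $\|a_j\|_\infty=\cO(1/m)$ for all $j$, and $1-|\lambda|^2=\Theta(1/m)$;
\item[3)] $u^Tw_0=0$, the space $\cE={\rm span}\{u,\re w_0,\im w_0\}$ has dimension three, and $\|p_j-u\|\le1/10$ and $\dist(p_j,\cE)\le m^{-3}$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa=10^{-3}$, $h=2\pi/m$ and $\gamma\ge0$. Let $Y$ be the matrix with entries $1+\kappa\cos((i-j)h)$. It has rank three and satisfies $Y\succeq ee^T$. Put $P=(Y+\gamma I)^{1/2}$ and $u=p_m/\|p_m\|$. Let $\zeta\ne0$ be a root of
\begin{equation}\label{poly}
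\sum_{d=1}^m(1+\kappa\cos dh)\zeta^d+\gamma\zeta^m=0.
\end{equation}
Set $\lambda=\zeta^m$, and let the $i$th entry of $a_j$ be $\zeta^{i+m}$ for $i\le j$ and $\zeta^i$ for $i>j$. We normalize these vectors below. The number $p_j^Tw_j=((Y+\gamma I)a_j)_j$ equals $\zeta^j$ times the left side of \eqref{poly}, so it vanishes. Since $w_j-w_{j-1}\in\mathbb Cp_j$, the vector $w_j$ is the orthogonal projection of $w_{j-1}$ onto $p_j^\perp$. This gives statement 1) apart from normalization. It also gives $u^Tw_0=u^Tw_m/\lambda=0$.

We first take $\gamma=0$. For $|\zeta|<1$, summing geometric series turns the left side of \eqref{poly} into
\[
\zeta(1-\zeta^m)\Bigl[\frac1{1-\zeta}+\frac{\kappa(\cos h-\zeta)}{1-2\zeta\cos h+\zeta^2}\Bigr].
\]
With $z=1-\zeta$ and $s=1-\cos h$, the bracket vanishes when
\[
(1+\kappa)z^2-(2+\kappa)sz+2s=0.
\]
For large $m$ this equation has two conjugate nonreal roots. One of them gives
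\[
|\zeta|^2=1-\frac{\kappa s}{1+\kappa},\qquad \zeta=1+\frac{{\rm i}h}{\sqrt{1+\kappa}}+\cO(h^2).
\]
Hence $1-|\lambda|^2=\Theta(1/m)$, and $\lambda$ tends to the nonreal number $\exp(2\pi{\rm i}/\sqrt{1+\kappa})$ as $m\to\infty$. Consequently,
\[
\|Pa_0\|\ge|e^Ta_0|=|\zeta|\,|1-\lambda|/|1-\zeta|=\Theta(m).
\]
Dividing all $a_j$ by $\|Pa_0\|$ yields statements 1) and 2).

The vector $w_0$ is an eigenvector of a real matrix, namely the product of the projections, for the nonreal eigenvalue $\lambda$. Its real and imaginary parts are therefore independent. So $\cE$ has dimension three and equals the range of $P$, which gives $\dist(p_j,\cE)=0$. Also, $\|p_j-u\|\le\|p_j-p_m\|+\|p_m\|-1\le2\sqrt\kappa+\kappa<1/10$.

Only the invertibility of $P$ is missing. Fix $m$. As $\gamma\downarrow0$, equation \eqref{poly} has a root tending to the one just used, and $P$, $u$, $a_j$, $\lambda$ and $\cE$ converge accordingly. Any sufficiently small $\gamma>0$ meets all requirements.
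\end{proof}

\subsection{The instance and its iterates}\label{sub-inst}

In this subsection, $m$ is a power of two larger than a suitable absolute constant, $l=2m$, $n=4m$, and $t\in(0,1/2]$ is a parameter. We split the indices into consecutive sets $I_1$, $I_2$, $I_3$ of sizes $m$, $m$, $2m$, and denote the corresponding blocks of $U$ by $U^{ab}$.

Take the objects of Lemma \ref{proj}, and let $\Pi$ be the orthogonal projector onto $\cE$. The matrix $J_0=\re(w_0w_0^{\sf H})$ is positive semidefinite and has two nonzero eigenvalues $\omega_1,\omega_2$, whose sum is one. Write
\[
J:=\begin{pmatrix}0&J_0\\J_0&0\end{pmatrix}=Q\Lambda Q^T,\qquad
\Lambda=\diag(0,0,\omega_1,-\omega_1,\omega_2,-\omega_2,0,\dots,0),
\]
where $Q$ is orthogonal and its first two columns are $(u,0)$ and $(0,u)$. Its first six columns then span $\cE\times\cE$. Let $H$ be a Hadamard matrix of order $2m$, with first two rows $h_1^T$ and $h_2^T$. With $\theta=10^{-4}$ and $\mu=\theta/\sqrt m$, define
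\[
M=\frac1{\sqrt{2m}}\,Q(I+t\Lambda)^{-1/2}H,\qquad B=\mu\diag(P,P)M.
\]
The matrix $B$ is invertible. For any diagonal matrix $D$,
\begin{equation}\label{flat}
M^TQDQ^TM=\frac1{2m}H^T(I+t\Lambda)^{-1}DH.
\end{equation}
Since $H$ has entries $\pm1$, all diagonal entries of this matrix equal $\tr((I+t\Lambda)^{-1}D)/(2m)$. Note also that $M^T(I+tJ)M=I$.

We call $y\in\mathbb R^m$ \emph{good} if $\|y-u\|\le1/5$ and $\dist(y,\cE)\le1/m$. Each $p_j$ is good. The next lemma holds for any $\Sigma_0$, and supplies the signs needed for admissibility.

\begin{lemma}\label{signs}
\begin{itemize}
\item[1)] For $a=1,2$, each row of $B$ with index in $I_a$ has sign pattern $h_a^T$. Every row and column of $B$ has $l_1$-norm at most $3\theta$.
\item[2)] Suppose that $R(U)=M^TSM\succ0$ and that $y$ is good. If $S^{-1}(p_j,0)$ is a positive multiple of $(y,0)$, then column $j$ of $\hat X(U)$ has sign pattern $(e,0,h_1)$. If $S^{-1}(0,p_j)$ is a positive multiple of $(0,y)$, then column $m+j$ has sign pattern $(0,e,h_2)$.
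\end{itemize}
\end{lemma}

\begin{proof}
We treat $I_1$, as $I_2$ is handled in the same way. For good $y$, separating the first six coordinates from the others gives
\[
\|Q^T(y-u,0)\|_1\le\sqrt6/5+\sqrt{2m}/m<1/\sqrt2.
\]
The entries of $(I+t\Lambda)^{\pm1/2}$ are at most $\sqrt2$. Hence
\[
\|\sqrt{2m}\,M^T(y,0)-h_1\|_\infty<1,\qquad \|\sqrt{2m}\,M^{-1}(y,0)-h_1\|_\infty<1.
\]
As $B^Te_j=\mu M^T(p_j,0)$, the first inequality gives the signs of $B$ and $\|B\|_\infty\le\sqrt2\theta/m$. This proves statement 1). In statement 2), the column $\hat X(U)e_j=\mu VM^{-1}S^{-1}(p_j,0)$ is a positive multiple of $(\mu Py,\,0,\,M^{-1}(y,0))$. The last block has the signs of $h_1$ by the second inequality. The entries $p_i^Ty$ of $Py$ are positive, since $p_i$ and $y$ lie within $1/5$ of the unit vector $u$.
\end{proof}

We now specify the first $2m$ iterates and the matrix $\Sigma_0$. Let $U_0=I$. For $1\le k\le2m$, obtain $U_k$ from $U_{k-1}$ by setting row and column $k$ equal to $(e,0,h_1)$ if $k\in I_1$, and to $(0,e,h_2)$ if $k\in I_2$. With $\nu=m/50$, define $\Sigma_0$ by the requirement
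\begin{equation}\label{R2m}
R(U_{2m})=M^T\diag(3I+\nu\Pi,\ 3I+\nu\Pi)M.
\end{equation}

\begin{lemma}\label{first}
We have $\Sigma_0\succ0$, and the sequence $U_0,\dots,U_{2m}$ is admissible.
\end{lemma}

\begin{proof}
Note that $h_1=\sqrt{2m}\,M^T(u,0)$ and $h_2=\sqrt{2m}\,M^T(0,u)$. Expanding $V^T(U_k-U_{2m})V$ for $0\le k\le2m$, we thus obtain $R(U_k)=M^T\diag(S_1,S_2)M$, where each $S_a$ has the form
\[
S=3I+\nu\Pi+\Delta,\qquad \Delta=\mu^2PAP+\mu\sqrt{2m}\,(Pbu^T+ub^TP),
\]
for a symmetric matrix $A$ and a vector $b$ with entries in $\{0,-1\}$. Statement 3) of Lemma \ref{proj} gives $\|\Delta\|\le5\theta m=\nu/40$ and $\|\Delta-\Pi\Delta\Pi\|=\cO(m^{-2})$.

Put $\bar S=3I+\nu\Pi+\Pi\Delta\Pi$. Then $\bar S\succeq3I$, and so $S\succeq2I$. Since $M^TM\succeq\frac23I$, we obtain $R(U_k)\succeq\frac43I$. Lemma \ref{signs} gives $\|B\|\le3\theta$, and hence $\Sigma_0=R(U_0)-I-B^TB\succ0$.

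The matrix $\bar S/\nu$ leaves $\cE$ invariant, and on $\cE$ it differs from the identity by at most $1/20$ in norm. So $\bar y=\nu\bar S^{-1}\Pi p_j$ lies in $\cE$ and satisfies $\|\bar y-u\|\le0.1+1.1/19<0.16$. Furthermore,
\[
\nu S^{-1}p_j-\bar y=S^{-1}\bigl[\nu(p_j-\Pi p_j)-(S-\bar S)\bar y\bigr]
\]
has norm $\cO(m^{-2})$. Thus $\nu S^{-1}p_j$ is good for every $j$. By Lemma \ref{signs}, the sign pattern of column $k$ of $\hat X(U_k)$ is column $k$ of $U_k$. Its zeros occupy $I_1$ or $I_2$, and the corresponding rows of $V$ are independent because $B$ is invertible.
\end{proof}

By \eqref{flat} and \eqref{R2m}, the matrix $R(U_{2m})$ equals $H^TDH/(2m)$, where $D$ is diagonal, six of its diagonal entries lie in $[2,6+2\nu]$, and the others equal $3$. So $R(U_{2m})$ has a constant diagonal $r_1\in[2,4]$, and its other entries are at most $3(3+2\nu)/m\le1/2$ in absolute value. By statement 1) of Lemma \ref{signs}, $\|V^TUV-U^{33}\|_\infty\le6\theta+9\theta^2\le7\theta$ for all $U\in\cU_1$. Therefore
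\begin{equation}\label{reset}
\|R(U)-R(U_{2m})-(U^{33}-I)\|_\infty\le14\theta,\qquad U\in\cU_1.
\end{equation}
It follows that, at any $U\in\cU_1$, any off-diagonal entry of $R(U)$ can be made zero by changing the corresponding entry of $U^{33}$ within $[-1,1]$. We use this to continue the sequence.

\begin{lemma}\label{repeat}
There are absolute constants $c_1,c_2>0$ such that, with $K=\lfloor c_1m^2/t\rfloor$, the sequence $U_0,\dots,U_{2m}$ extends to an admissible sequence of $2K$ cycles, and
\[
\log\det R(U_{2Kn})-\log\det R(U_{Kn})\ge c_2mt.
\]
\end{lemma}

\begin{proof}
From now on, only $U^{12}$, its transpose and $U^{33}$ change. The other blocks keep their values in $U_{2m}$.

\emph{Updates in $I_3$.} At column $2m+i$, change $U^{33}$ so that the off-diagonal entries in row and column $i$ of $R$ vanish. This is feasible by \eqref{reset}. It preserves the diagonal of $R$ and its positive definiteness. Column $2m+i$ of $\hat X$ becomes $(Be_i,e_i)/R_{ii}$, so the step is admissible by statement 1) of Lemma \ref{signs}. After these $2m$ steps, $R$ has been replaced by its diagonal. In particular, the first cycle ends with $R=r_1I$.

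\emph{Updates in $I_1$ and $I_2$.} Suppose that cycle $k$ ends with $R=r_kI=r_kM^T(I+tJ)M$. Label the next $2m$ steps by
\[
(i,j)=(1,0),\dots,(m,0),(m,1),\dots,(m,m).
\]
After step $(i,j)$, let $U^{12}$ exceed its value at the end of cycle $k$ by
\begin{equation}\label{move}
r_kt\mu^{-2}\re\bigl(a_ia_j^{\sf H}-a_0a_0^{\sf H}\bigr).
\end{equation}
We verify below that its entries stay in $[-1,1]$. By statement 1) of Lemma \ref{proj}, step $(i,0)$ changes only row $i$ of $U^{12}$, and step $(m,j)$ with $j\ge1$ changes only column $j$. After step $(i,j)$ we have $R=M^TSM$, where
\[
S=r_k\begin{pmatrix}I&tZ\\tZ^T&I\end{pmatrix},\qquad Z=\re(w_iw_j^{\sf H}).
\]
Since $\|Z\|\le1$, we have $S\succ0$. At step $(i,0)$ we have $Z^Tp_i=0$, and hence $S^{-1}(p_i,0)=(p_i,0)/r_k$. At step $(m,j)$ with $j\ge1$ we have $Zp_j=0$, and hence $S^{-1}(0,p_j)=(0,p_j)/r_k$. As in Lemma \ref{first}, these steps are admissible by Lemma \ref{signs}.

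\emph{Effect of one cycle.} Put $q=|\lambda|^2$. After step $(m,m)$ we have $S=r_k(I+qtJ)$. By \eqref{flat}, every diagonal entry of $R$ then equals
\[
r_{k+1}:=\frac{r_k}{2m}\tr\bigl[(I+t\Lambda)^{-1}(I+qt\Lambda)\bigr]=(1+\xi)r_k,
\]
where
\[
\xi=\frac{1-q}m\sum_{i=1}^2\frac{t^2\omega_i^2}{1-t^2\omega_i^2}=\Theta(t^2/m^2).
\]
The updates in $I_3$ now end cycle $k+1$ with $R=r_{k+1}I$, and the construction repeats.

\emph{Feasibility.} If $c_1$ is small, then $r_k\le4\exp(2K\xi)\le8$ for $k\le2K$. By statement 2) of Lemma \ref{proj}, the entries of \eqref{move} are then $\cO(t/m)$ at all steps. At $(i,j)=(m,m)$, the matrix \eqref{move} equals $r_kt\mu^{-2}(q-1)\re(a_0a_0^{\sf H})$, whose entries are only $\cO(t/m^2)$. Since $U^{12}=0$ after the first cycle, throughout the $2K$ cycles we have
\[
\|U^{12}\|_\infty=\cO(Kt/m^2+t/m)=\cO(c_1+1/m).
\]
This is less than one for small $c_1$ and large $m$.

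Finally, the difference in the statement equals $2mK\log(1+\xi)$, which is $\Theta(mt)$ once $c_1$ is fixed and $m$ is large.
\end{proof}

We now have everything needed for the second lower bound.

\begin{theorem}\label{cyclic}
There are absolute constants $c,\eps_0>0$ with the following property. For all $n\ge4$, $\rho>0$ and $0<\eps\le\eps_0$, there is $\Sigma\in\cS^n_+$ with $\rho\|X^*\|\le4$ such that the iterates of BCD with the cyclic order satisfy
\[
G(U_k)\ge f(U_k)-f^*>\eps\qquad\mbox{for all }k\le cn^4/\eps.
\]
\end{theorem}

\begin{proof}
For $n$ below any absolute constant, the claim follows from Theorem \ref{any}. Otherwise let $m$ be the power of two with $4m\le n<8m$. By Remark \ref{pad}, it suffices to find an instance of order $4m$, with $\rho=1$ and $\|X^*\|\le4$, whose error exceeds $\eps$ after $\Omega(m^3/\eps)$ cycles. So assume that $n=4m$.

Apply the above construction with $t=2\eps/(c_2m)$, which is at most $1/2$ for small $\eps_0$. Then $K=\Theta(m^3/\eps)$. Lemmas \ref{limit} and \ref{repeat} show that, for all sufficiently large $\sigma$,
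\[
f_\sigma(U^\sigma_{Kn})-\min_{\cU}f_\sigma\ge f_\sigma(U^\sigma_{Kn})-f_\sigma(U^\sigma_{2Kn})>\eps.
\]
As BCD is monotone, all earlier iterates also have error greater than $\eps$.

It remains to bound $X^*_\sigma$. Let $\bar U$ maximize ${\det}_+R$ over $\cU_1$. The off-diagonal entries of $R(\bar U)$ can be made zero without leaving $\cU_1$, so Hadamard's determinant inequality shows that $R(\bar U)$ is diagonal. By \eqref{reset}, $R(\bar U)\succeq I$. Hence $\|\hat X(\bar U)\|\le1+\|B\|^2<2$, and Lemma \ref{limit} gives $\|X^*_\sigma\|\le4$ for large $\sigma$.
\end{proof}

\section{Comparison with the smooth optimization approach}\label{sec-smooth}

In this section, we show that Lu's estimate for his own method is sharp, so that the two methods can be compared through tight bounds.

Let $0<\alpha<\beta$ satisfy $\alpha I\preceq X^*\preceq\beta I$. Put $L=\rho^2\beta^2$ and
\[
F(U)=\max\{\log\det X-\langle\Sigma+\rho U,X\rangle:\ \alpha I\preceq X\preceq\beta I\},
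\]
and let $\cP$ be the entrywise projection onto $\cU$. Started at $U_0=0$, the algorithm SMACS of \cite{Lu09} computes
\begin{gather*}
U_k^{sd}=\cP\Bigl(U_k-\frac1L\nabla F(U_k)\Bigr),\qquad
U_k^{ag}=\cP\Bigl(-\frac1L\sum_{i=0}^k\frac{i+1}2\nabla F(U_i)\Bigr),\\
U_{k+1}=\frac{2U_k^{ag}+(k+1)U_k^{sd}}{k+3}.
\end{gather*}
It stops when the duality gap between $U_k^{sd}$ and an averaged primal point is at most $\eps$. By \cite[Theorem 3.3]{Lu09}, this takes at most $\sqrt2\rho\beta n/\sqrt\eps$ iterations. By \cite[Proposition 3.1]{Lu09}, one may always use
\begin{equation}\label{apriori}
\alpha_0=\frac1{\|\Sigma\|+n\rho},\qquad \beta_0=\min\Bigl\{\frac{n-\alpha_0\tr\Sigma}\rho,\ \eta\Bigr\}\le\frac n\rho.
\end{equation}
We need the value of $\eta$ only for singular $\Sigma$, where it is $2\|S\|_1-\tr S$ with $S=(\Sigma+\frac\rho2I)^{-1}$.

\begin{proposition}\label{smacs}
Fix $1\le m\le n$ and $\rho>0$. For all small $\eps>0$, there is $\Sigma\in\cS^n_+$ with $\|X^*\|\le1/\rho$ on which SMACS, with $U_0=0$, $\alpha=\alpha_0$ and any $\beta\ge1/\rho$, needs at least
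\[
(1-o(1))\sqrt2\,\rho\beta m/\sqrt\eps
\]
iterations, where $o(1)\to0$ as $\eps\to0$. If $m<n$, then $\|X^*\|=1/\rho$ and $\beta_0\ge(n-m)/\rho$.
\end{proposition}

\begin{proof}
We may take $\rho=1$. Let $\tau=2\eps/m^2$ and $\Sigma=\diag(\Sigma_1,0)$, where $\Sigma_1$ has order $m$ and $\Sigma_1^{-1}=\tau ee^T+\tau^2I$. Uniformly over $W\in\cS^m$ with $\|W\|_\infty\le1$, we have
\[
(\Sigma_1+W)^{-1}=\tau ee^T+o(\tau),
\]
and the eigenvalues of this matrix lie in $[\alpha_0,1]$. The solution $X^*$ is block diagonal, with a leading block of this form and trailing block $I$. If $m<n$, then $\alpha_0\tr\Sigma\le m$ and $\eta\ge\tr S\ge2(n-m)$. This proves the claims on $X^*$ and $\beta_0$.

All iterates are block diagonal, and $F$ is additive over the two blocks. At a block diagonal matrix with leading block $W$, the leading block of $\nabla F$ is $-(\Sigma_1+W)^{-1}$. The entries of this block of $\nabla F/L$ are thus bounded in absolute value by some $b=(1+o(1))\tau/L$. Let $s_k$ be the largest absolute entry in the leading block of $U_k^{sd}$, and put $A_k=(k+1)(k+2)/4$ and $s_{-1}=0$. The recursion gives
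\[
A_ks_k\le A_{k-1}s_{k-1}+b(A_k-A_{k-1})A_{k-1}+bA_k.
\]
Summing, we obtain $s_k\le b(A_k/2+k+1)\le b(k+6)^2/8$.

By convexity, replacing the leading block $W$ of $U_k^{sd}$ by $ee^T$ decreases $F$ by at least
\[
\langle(\Sigma_1+ee^T)^{-1},ee^T-W\rangle\ge(2-o(1))\,\eps\,(1-s_k).
\]
Termination therefore requires $s_k\ge1/2-o(1)$, and hence $(k+6)^2\ge(2-o(1))\beta^2m^2/\eps$.
\end{proof}

Taking $m=n$ shows that the constant $\sqrt2$ in Lu's bound cannot be reduced. Taking $m=n-1$ shows that it cannot be reduced uniformly in $n$ even when $\beta=\|X^*\|$. Taking $m=\lfloor n/2\rfloor$ shows that, with the parameters \eqref{apriori}, the worst-case complexity of SMACS is $\Theta(n^2/\sqrt\eps)$ once $\eps$ is sufficiently small in terms of $n$.

\begin{remark}
An iteration of SMACS costs $\cO(n^3)$ operations. Suppose that a column update is charged only $n^2$ operations, the cost of a dense matrix-vector product. Then BCD costs $\Omega(n^6/\eps)$ on the instances of Theorem \ref{cyclic}, and $\Omega(n^5/\eps)$ in any order on those of Theorem \ref{any}. On both families, SMACS costs $\cO(n^5/\sqrt\eps)$ with the parameters \eqref{apriori}, and $\cO(n^4/\sqrt\eps)$ with the valid bound $\beta=4/\rho$.
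\end{remark}

\section{Concluding remarks}\label{concl}

In this paper, we determined the worst-case complexity over all $\Sigma\succeq0$ of exact BCD from its standard starting point. For $n\ge4$ and small $\eps$, it is $\Theta(n^4/\eps)$ updates for the cyclic order and $\Theta(n^3/\eps)$ updates for the best order. Together with Proposition \ref{smacs}, this gives the order of the worst-case advantage of the smooth optimization approach of \cite{Lu09} over BCD as $\eps\to0$.

Our instances vary with $\eps$, so the results are consistent with the linear convergence of BCD on each fixed instance. They do not describe its behavior when $\|\Sigma\|/\rho$ is bounded. We also do not know whether Theorem \ref{cyclic} holds with $\|\Sigma\|/\rho$ polynomial in $n$ and $1/\eps$, as Theorem \ref{any} does.

The lower bounds concern the dual error, and hence every stopping rule based on a duality gap. We make no claim about the primal error alone, or about over-relaxed and accelerated column updates. Finally, if the columns are permuted at random in each cycle, our arguments place the worst-case number of updates between $\Omega(n^3/\eps)$ and $\cO(n^4/\eps)$. Its exact order remains to be found.

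\begin{thebibliography}{99}

\bibitem{AhVa80} Y.~Aharonov and M.~Vardi. Meaning of an individual ``Feynman path''. \emph{Phys. Rev. D}, 21:2235--2240, 1980.

\bibitem{BaElDa08} O.~Banerjee, L.~El Ghaoui and A.~d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{J. Mach. Learn. Res.}, 9:485--516, 2008.

\bibitem{BeTe13} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.}, 23:2037--2060, 2013.

\bibitem{DaBaEl08} A.~d'Aspremont, O.~Banerjee and L.~El Ghaoui. First-order methods for sparse covariance selection. \emph{SIAM J. Matrix Anal. Appl.}, 30:56--66, 2008.

\bibitem{FrHaTi08} J.~Friedman, T.~Hastie and R.~Tibshirani. Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics}, 9:432--441, 2008.

\bibitem{HoLa} S.~H{\o}jsgaard and S.~Lauritzen. On some algorithms for estimation in Gaussian graphical models. arXiv:2112.10388.

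\bibitem{Lu09} Z.~Lu. Smooth optimization approach for sparse covariance selection. \emph{SIAM J. Optim.}, 19:1807--1827, 2009. Statement numbers refer to the arXiv version.

\bibitem{LuTs92} Z.-Q.~Luo and P.~Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. \emph{J. Optim. Theory Appl.}, 72:7--35, 1992.

\bibitem{MaHa12} R.~Mazumder and T.~Hastie. The graphical lasso: new insights and alternatives. \emph{Electron. J. Stat.}, 6:2125--2149, 2012.

\bibitem{Nest05} Yu.~Nesterov. Smooth minimization of non-smooth functions. \emph{Math. Program.}, 103:127--152, 2005.

\bibitem{Nest12} Yu.~Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22:341--362, 2012.

\bibitem{SuYe21} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 185:487--520, 2021.

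\end{thebibliography}

\end{document}
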